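# Error exponents for graph-theoretic identification of intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the probability of error can decay with the sample size $n$ when dimension $m$ is to be told from dimension $m+1$ using a proximity graph without its edge lengths. The data lie on a compact $C^1$ manifold, the density varies by a bounded factor, the number $k$ of neighbors is fixed, and $m$ is large. For procedures that compare the common-neighbor statistic of Brito, Quiroz and Yukich with its limits, the best error exponent is $(\sqrt3/2)^m/\tau_m$ up to polynomial factors, where $\tau_m$ is the kissing number. The exponent is also exponentially small for such procedures based on their spanning tree statistic or on the reach in two or more steps, and for every procedure based on the 1-nearest-neighbor graph. For $k\ge2$, however, the best exponent available from the $k$-nearest-neighbor graph lies between $m^{-C}$ and $Cm$. The lower estimate is achieved by the entropy of a non-backtracking walk.

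*AMS subject classifications:* primary 62H99, 60D05; secondary 60F10, 52C17.

*Keywords:* Intrinsic dimension; Nearest neighbor graph; Error exponent; Kissing number; Random walk entropy.

## 1. Introduction

Data recorded in $\mathbb R^d$ often lie on a manifold of much smaller dimension $m$. Sometimes one knows which observations are neighbors but has no reliable values for their distances. Brito, Quiroz and Yukich [6] studied three statistics suited to this situation: the average reach $\bar r_{j,k}$, the mean squared degree $M_n$ of the minimum spanning tree, and a count $U_n^k$ of common neighbors. They proved that a classifier based on $\bar r_{j,k}$ or $U_n^k$ is consistent, provided that the limits of the statistic differ between dimensions. The present article examines how far consistency can be strengthened. We look for the largest $I$ such that the probability of error can be made as small as $e^{-In}$, and for the way $I$ depends on $m$.

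Bounds of this kind are known when distances are observed. Farahmand, Szepesvári and Audibert [7] give exponential bounds for an estimator built from nearest neighbor distances. Kim, Rinaldo and Wasserman [11] show that, under regularity conditions on the manifold, the minimax error decays faster than exponentially.

For unweighted graphs, Kleindessner and von Luxburg [12] give consistent estimators based on the directed $k$-nearest-neighbor graph with $k\to\infty$. Serra and Mandjes [20] and Atamanchuk, Devroye and Lugosi [1] treat random geometric graphs. Large and moderate deviation principles for nearest neighbor functionals appear in [19] and [2]. These results do not give the optimal error exponent for fixed $k$, or its dependence on the dimension.

We find that procedures of the type used in [6] can be misled cheaply by *hubs*, that is, by points which are the nearest neighbor of almost as many others as geometry permits. For $U_n^k$ this mechanism determines the exponent up to polynomial factors. We also find that the exponential loss in $m$ is unavoidable with one neighbor and avoidable with two.

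Section 2 defines the exponents and introduces a new statistic. Section 3 states and proves the results.

## 2. Graph theoretical procedures and their error exponents

Fix $k\ge1$ and $\Lambda\ge1$. Let $\mathcal C_m$ be the class of distributions $\nu$ with a density $\kappa$ on a compact $m$-dimensional $C^1$ submanifold-with-boundary $\mathcal K$ of some $\mathbb R^d$, such that $\sup_{\mathcal K}\kappa\le\Lambda\inf_{\mathcal K}\kappa$. Let $\mathcal X_n=(X_1,\dots,X_n)$ be an i.i.d. sample from $\nu$. Positive constants $c,C$ may change from line to line and depend only on $k,j,\Lambda$. The meaning of "large $n$" may depend on $m$ and $\nu$.

The graph $G_k$ has vertices $1,\dots,n$ and an arrow from each index to the indices of its $k$ nearest neighbors, ties being broken by index. Unless arrows are mentioned, we regard it as a simple undirected graph. If $c_i$ is the number of arrows into $i$, then
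$$U_n^k:=\frac1n\sum_i\binom{c_i}2 .$$
The reach $\bar r_{j,k}$ is the average number of other vertices within $j$ steps of a vertex in $G_k$. The statistic $M_n$ is the average squared degree in the minimum spanning tree (MST).

Let $\mathcal H$ be a unit rate Poisson process on $\mathbb R^m$ with a point added at the origin. If $\xi$ is a function of the neighborhood of fixed radius of a vertex in $G_k$, then for $\nu\in\mathcal C_m$
$$\frac1n\sum_i\xi(X_i,\mathcal X_n)\to\mathbb E\,\xi(\mathbf 0,\mathcal H)\quad\text{in probability.}\tag{1}$$
This is the usual weak law [6,16]. It holds because degrees are bounded, edges much longer than $n^{-1/m}$ are rare, and the rescaled sample near two independent points converges to independent Poisson processes on the tangent spaces. The analogue for $M_n$ holds for densities on $\mathbb R^m$ [6, Theorem 2]. We write $\mu_S(m)$ for the limit of a statistic $S$.

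A *procedure* is a sequence $\psi=(\psi_n)$ of decisions with values in $\{m,m+1\}$. Its *error exponent* is
$$\min_{l\in\{m,m+1\}}\ \inf_{\nu\in\mathcal C_l}\ \liminf_{n\to\infty}-\frac1n\log\nu^n(\psi_n\ne l).$$
Let $I_m(G_k)$ be the supremum of this exponent over all procedures that are functions of $G_k$.

A procedure that is a function of a statistic $S$ is *regular* if, for $l=m,m+1$ and all large $n$, it returns $l$ throughout a fixed neighborhood of $\mu_S(l)$. A threshold between the two limits gives a regular procedure. So does the classifier (12) of [6] with candidates $\{m,m+1\}$, when the limits differ and the calibration is accurate enough. Let $I_m(S)$ be the supremum of the exponent over regular procedures, or zero if there are none.

Our new statistic is an entropic version of the reach. On a graph $G$ with $n$ vertices, start a walk at $x$ and step to a uniform neighbor. Thereafter step to a uniform neighbor other than the previous vertex, killing the walk if there is none. Let $p_t(x,y)$ be the probability of being at $y$ after $t$ steps, and put
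$$H_t(G):=\frac1n\sum_{x,y}p_t(x,y)\min\Big\{t,\ \log\frac1{p_t(x,y)}\Big\}.$$
A diffusive walk in dimension $m$ should have entropy close to $\frac m2\log t$. This idea is familiar; see [3] for entropy methods on random graphs. What we need is that it holds with error $O(\log m)$ when $t$ is only polynomial in $m$, together with the following stability property.

**Lemma 1.** *Adding or deleting one edge changes $H_t$ by at most $4t^2/n$.*

**Proof.** Start the walk on $G$ at a uniform vertex. Its transition matrix on oriented edges is doubly substochastic, so each step uses a given oriented edge with probability at most $1/n$.

Add an edge with an endpoint of degree $b$ in $G$. At a given positive time the walk is at that endpoint with probability at most $b/n$, and the two transition laws there differ by $1/b$ in total variation. At time zero it is there with probability $1/n$. The two walks can therefore be coupled to agree with probability at least $1-2t/n$. Finally, $p\mapsto p\min\{t,\log(1/p)\}$ is $t$-Lipschitz. □

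## 3. Large deviation theory for dimension estimators

### 3.1. Statement of results

Put $\gamma:=\sqrt3/2$. The kissing number $\tau_m$ is the largest number of unit vectors in $\mathbb R^m$ at mutual distances at least one. For large $m$ it satisfies $\gamma^{-m}\le\tau_m\le2^{0.402m}$; see [9,10].

**Theorem 1.** *For every $k\ge1$ and all large $m$,*
$$m^{-C}\,\frac{\gamma^m}{\tau_m}\le I_m(U^k)\le m^{C}\,\frac{\gamma^m}{\tau_m}.$$

**Theorem 2.** *For every $k\ge1$, $j\ge2$ and all large $m$,*
$$I_m(\bar r_{j,k})\le\frac{Cm\log m}{\tau_m},\qquad I_m(M)\le\frac{Cm\log m}{\tau_m^{1/3}},\qquad I_m(G_1)\le e^{-cm}.$$

**Theorem 3.** *For every $k\ge2$ and all large $m$,*
$$m^{-C}\le I_m(G_k)\le Cm.$$
*Moreover, there is an integer $A$, independent of $m$, such that the following holds with $t=m^A$, for all large $m$, all $l\in[m,2m]$, all $\nu\in\mathcal C_l$ and large $n$. With probability at least $1-\exp(-n/m^C)$, every graph $G$ obtained from $G_k$ by adding or deleting at most $n/t^2$ edges satisfies*
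$$\operatorname{round}\big(2H_t(G)/\log t\big)=l.\tag{2}$$

**Remarks.** (i) The upper bounds on the exponents use only uniform distributions on Euclidean balls. They remain valid if the arrows of $G_k$ are observed.

(ii) The gap $\mu_{U^k}(m+1)-\mu_{U^k}(m)$ is of order $m^{-1/2}\gamma^m$ (Lemma 3). Gaussian tails with variance of order $1/n$ would thus give an exponent $\gamma^{2m}e^{o(m)}$. By Theorem 1, this prediction is correct if and only if $\tau_m=\gamma^{-m}e^{o(m)}$, that is, if and only if the classical lower bound on kissing numbers is exponentially sharp.

(iii) The estimator (2) needs no calibration by simulation. The constant $A$ is large, however, and we make no claim about moderate sample sizes. We do not determine the order of $I_m(G_k)$ within the stated polynomial range, and we do not claim that Theorem 2 is sharp.

### 3.2. A general lower bound on the probability of error

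**Lemma 2.** *For large $l$ we have $\tau_l\le8\tau_{l-1}$. Also, there are $D\ge\tau_l/8$ unit vectors $u_a\in\mathbb R^l$ at mutual distances at least one, and a point $z$ with $|z|=l^{-1/2}$, such that $|u_a-z|\le1-1/(2l)$ for all $a$.*

**Proof.** We use a standard averaging argument. For a fixed unit vector $u$ and a uniform unit vector $w$, the probability that $1\le\sqrt l\,\langle u,w\rangle\le2$ tends to $0.135\ldots$. So for some $w$, at least $\tau_l/8$ vectors $u_a$ of an optimal kissing configuration have $s_a:=\langle u_a,w\rangle\in[l^{-1/2},2l^{-1/2}]$. With $z=l^{-1/2}w$ we get $|u_a-z|^2\le1-1/l$.

The normalized projections of the $u_a$ on $w^\perp$ have inner products at most
$$\frac{1/2-s_as_b}{1-\max(s_a,s_b)^2}\le\frac12,$$
which proves the first assertion. □

**Proposition 1.** *Let $S$ be $U^k$, $M$, or $\bar r_{j,k}$ with $j\ge2$. If $m$ is large and $\mu_S(m),\mu_S(m+1)\le\tau_m/160$, then*
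$$I_m(S)\le Cm\log m\ \frac{|\mu_S(m+1)-\mu_S(m)|}{\tau_m}.$$

**Proof.** Let the two limits be $\mu$ and $\mu+\Delta$ with $\Delta>0$, and let $l$ be the dimension with limit $\mu$. Let $\nu$ be uniform on the unit ball of $\mathbb R^l$. Take $D$ from Lemma 2, so that $\mu+\Delta\le D/20$, and put $\eta=10\Delta/D\le1/2$ and $N=\lfloor\eta n\rfloor$. Let $B$ be the concentric ball with $\nu(B)=\eta$.

*Planting hubs.* Put $r=n^{-1/l}/20$. By a volume comparison, $\frac12B$ contains $N$ points at mutual distances at least $10r$. At $\lceil N/(D+1)\rceil$ of them place a translate of $r\{z,u_1,\dots,u_D\}$. List the resulting points one translate after another, and surround the first $N$ by balls $B_1,\dots,B_N$ of radius $r/(10l)$. These are disjoint and have mass $a/n$, where $a=(200l)^{-l}$.

Take $N$ i.i.d. uniform points in $B$ and $n-N$ in the complementary annulus. Call this configuration $\mathcal Y_0$. Obtain $\mathcal Y_i$ from $\mathcal Y_{i-1}$ by replacing the $i$th point in $B$ with an independent uniform point of $B_i$.

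Moving one point changes $nS$ by an amount bounded independently of $n$, since both graphs have bounded degrees and only boundedly many edges change. As $\mathcal Y_0$ is obtained from an i.i.d. sample by moving $O_P(\sqrt n)$ points, $S(\mathcal Y_0)\to\mu$ in probability.

In $\mathcal Y_N$, the $D$ outer points of each complete translate have its center as nearest neighbor. The planted points stay at a fixed positive distance from the annulus. Hence, with probability tending to one, the graph of $\mathcal Y_N$ contains the graph of the annulus sample as well as these stars. Each star contributes at least $\binom D2\ge D(D+1)/4$ to $nS$, and extra edges can only increase $S$. Therefore
$$S(\mathcal Y_N)\ge(1-\eta)\mu+\eta D/4-o_P(1)\ge\mu+2\Delta-o_P(1).$$
Consequently there is a nonrandom $i\le N$ such that $S(\mathcal Y_i)=\mu+\Delta+O(1/n)$ with probability at least $1/(2N+2)$.

*The cost.* Relabel $\mathcal Y_i$ at random. At a configuration with $N_h$ points in $B_h$, its density with respect to $\nu^n$ is at most
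$$\frac1{\binom nN\eta^N(1-\eta)^{n-N}}\cdot\frac{(N-i)!}{N!}\prod_{h\le i}\frac{N_h\,\eta n}{a}\le e^{o(n)}\Big(\frac{e^2}a\Big)^N .$$
Here we used $N!/(N-i)!\ge(N/e)^i$ and $\prod_hN_h\le e^N$. So under $\nu^n$ the statistic is within $O(1/n)$ of the wrong limit with probability at least $\exp(-\eta n\log(e^2/a)-o(n))$. A regular procedure then errs. □

### 3.3. A general concentration result

**Proposition 2.** *Let $m$ be large, $\nu\in\mathcal C_m$, $10^{-m}\le\delta\le1$ and $h>0$. Let $\mathcal A_n\subset\mathcal K^n$ satisfy $\nu^n(\mathcal A_n)\to1$. For large $n$, outside an event of probability at most $e^{-\delta n/m^3}+2e^{-h^2n/2}$, there is $\mathcal Y\in\mathcal A_n$ such that*

(a) *$G_k(\mathcal X_n)$ and $G_k(\mathcal Y)$ differ in at most $C(\delta+m^2h)n$ edges;*

(b) *$|U^k(\mathcal X_n)-U^k(\mathcal Y)|\le C(\tau_m\delta+m^4h)$.*

**Proof.** For small $r$, uniformly in $x\in\mathcal K$, the volume of $B_r(x)\cap\mathcal K$ is between $1/3$ and $2$ times that of a ball of radius $r$ in $\mathbb R^m$. Put $L=6\Lambda m^2$ and choose $r=r_n$ so that
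$$m^2/n\le\nu(B_r(x))\le L/n\qquad(x\in\mathcal K).$$
Call two indices *close* if their points are within distance $r$. Call an index *lonely* if it is close to fewer than $k$ others. Put $K=\lceil e^3L\rceil$. A configuration of distinct points is *tame* if

- at most $\delta n$ indices are lonely, and
- there is a set $Z$ of at most $\delta n$ indices such that every index is close to at most $K$ indices outside $Z$.

*Step 1: the set $Z$.* Start with $Z=\emptyset$. As long as some index is close to more than $K$ indices outside $Z$, add it and all of them to $Z$. This produces stars with distinct centers whose union is a forest. If the forest has $w$ edges, then $|Z|\le2w$.

In a given forest with $w$ edges, all edges join close indices with probability at most $(L/n)^w$. Summing over the number $q$ of centers gives
$$\mathbb Ee^w\le\sum_{q\ge0}\frac{n^q}{q!}\Big(\sum_{b>K}\frac{(eL)^b}{b!}\Big)^q\le\exp(ne^{-K}).$$
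Hence $P(|Z|>\delta n)\le e^{-\delta n/3}$.

*Step 2: lonely indices.* Let $s=\lfloor\delta n/(100\Lambda L)\rfloor$. Call $i\le s$ *fresh* if $B_r(X_i)\setminus\bigcup_{i'<i}B_r(X_{i'})$ has mass at least $m^2/(2n)$. Given the earlier points, the expected mass removed from $B_r(X_i)$ is at most $s(L/n)^2$. So $i$ fails to be fresh with conditional probability at most $12\Lambda Ls/n\le0.12\,\delta$.

Given $X_1,\dots,X_s$, the counts of the other points in these disjoint sets are multinomial, hence negatively associated. For a fresh index, the count is below $k$ with probability at most $e^{-m^2/5}$. Thus $1,\dots,s$ are all lonely with probability at most $(0.12\,\delta+e^{-m^2/5})^s\le(\delta/8)^s$.

Counting $s$-subsets of lonely indices shows that there are more than $\delta n$ lonely indices with probability at most $(2/\delta)^s(\delta/8)^s=4^{-s}$. Together with Step 1, this shows that $\mathcal X_n$ is tame with probability at least $1-e^{-\delta n/m^3}$.

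*Step 3: in-degrees.* Consider the arrows into a point $x$. Select the longest, with tail $y$, discard those making an angle below $\pi/3$ with it, and repeat. At most $k-1$ arrows are discarded each time, since their tails are nearer to $y$ than $x$ is.

If the arrows are shorter than a small $r_0=r_0(\mathcal K)$, their directions are arbitrarily near the tangent space at $x$. By compactness at most $\tau_m$ are then selected. So at most $k\tau_m$ arrows shorter than $r_0$ enter any point. Covering $\mathcal K$ by sets of diameter below $r_0$ shows that the total number of other arrows is bounded independently of $n$.

*Step 4: comparison.* The tame elements of $\mathcal A_n$ have probability at least $1/2$. By concentration for the Hamming distance [13], outside an event of probability $2e^{-h^2n/2}$ one of them, $\mathcal Y$, differs from $\mathcal X_n$ only on a set $J$ of at most $hn$ indices. Suppose that $\mathcal X_n$ is also tame.

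Let $J_1$ consist of the sets $Z$ and the lonely indices of both configurations, so that $|J_1|\le4\delta n$. Let $J_2$ consist of the indices outside $J_1$ that belong to $J$ or are close to $J$ in either configuration. Then $|J_2|\le(2K+1)hn$. An index outside $J_1\cup J_2$ has the same outgoing arrows in both configurations. This gives (a).

The number $nU^k$ counts pairs of arrows with a common head. By Step 3, removing the arrows with tails in $J_1$ changes it by at most $4k^2\tau_m\delta n+O(1)$. Afterwards all in-degrees are at most $K$, and the two counts differ by at most $kK|J_2|$. This gives (b). □

### 3.4. Proof of Theorem 1

The limit of $\mu_{U^k}(m)$ as $m\to\infty$ is classical [14,18]. We need the next term, which is a direct calculation.

**Lemma 3.** *For some $c_k>0$, $\ \mu_{U^k}(m)=k^2/2-(c_k+o(1))\,m^{-1/2}\gamma^m$.*

**Proof.** For $x,y\in\mathbb R^m$ at angle $\theta$, let $u,v$ be the volumes of the open balls $B_{|x|}(x),B_{|y|}(y)$, and let $N_x,N_y$ be their Poisson counts. Put
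$$a=\mathbf 1\{2\cos\theta>(v/u)^{1/m}\},\qquad b=\mathbf 1\{2\cos\theta>(u/v)^{1/m}\}.$$
These indicate that $y$ lies in the first ball and that $x$ lies in the second. The Mecke formula gives
$$2\mu_{U^k}(m)=\iint\mathbb E_\theta\,P(N_x+a<k,\ N_y+b<k)\,du\,dv,$$
where $\theta$ has density proportional to $\sin^{m-2}\theta$.

We first replace the probability by the product of its marginals. The region $\max(u,v)>m$ contributes at most $m^Ce^{-m}$ to either integral. Elsewhere the error is at most twice the volume of the intersection of the balls, and so at most $2m\cos^m(\theta/2)$. Since $\sin\theta\cos(\theta/2)\le\sqrt{16/27}<\gamma$, the total error is $o(m^{-1/2}\gamma^m)$.

Let $F(u)$ and $f(u)$ be the probabilities that a Poisson variable of mean $u$ is at most $k-1$ and exactly $k-1$. The product of the marginals is
$$F(u)F(v)-\big[af(u)F(v)+bF(u)f(v)-abf(u)f(v)\big],$$
and $\int F=k$.

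Put $\alpha_m(s)=P(2\cos\theta>s^{1/m})$. The standard estimate for spherical caps gives $\alpha_m(1)\sim cm^{-1/2}\gamma^m$ and $\alpha_m(s)/\alpha_m(1)\to s^{-1/3}$. The bound $P(\cos\theta>z)\le Cm^{-1/2}z^{-1}(1-z^2)^{(m-1)/2}$ shows that this ratio is at most $C(1+s^{-1/2})$.

By dominated convergence, the integral of the expected bracket, divided by $\alpha_m(1)$, has a finite limit. The limit is positive because the bracket is at least $af(u)F(v)$. □

Thus $\Delta:=\mu_{U^k}(m+1)-\mu_{U^k}(m)$ is positive and of order $m^{-1/2}\gamma^m$. Proposition 1 gives the upper bound in Theorem 1.

For the lower bound, place a threshold midway between the limits. In each dimension $l\in\{m,m+1\}$, apply Proposition 2 with
$$\mathcal A_n=\{|U^k-\mu_{U^k}(l)|<\Delta/4\},\qquad\delta=c\Delta/\tau_l,\qquad h=c\Delta/l^4.$$
By Lemma 2, the resulting exponent is at least $m^{-C}\min\{\Delta/\tau_m,\Delta^2\}$. Since $\tau_m\ge\gamma^{-m}$, this is at least $m^{-C}\gamma^m/\tau_m$. □

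### 3.5. A branching approximation

The comparison of high-dimensional Poisson graphs with branching random walks is taken from Penrose [15] and Häggström and Meester [8]. The latter authors also found the contrast between $k=1$ and $k=2$ for percolation. We need a quantitative form of the comparison.

Let $\rho$ be the radius of a ball of volume $m$ in $\mathbb R^m$. Let $\Gamma$ join the points of $\mathcal H$ at distance at most $\rho$, and write $N_i(\cdot)$ for neighborhoods of radius $i$ in $\Gamma$. Put $G^\circ=G_k(\mathcal H)\cap\Gamma$. An edge of $\Gamma$ belongs to $G^\circ$ exactly when it is among the $k$ shortest edges of $\Gamma$ at one of its ends.

An *exploration* starts with the origin as its only found point, and repeatedly *opens* a found point $v$ not opened before. The choice of $v$ may use past observations and auxiliary randomness. We compare two models.

- In the *Poisson model*, opening $v$ finds the points of $\mathcal H\cap B_\rho(v)$ not found before. These are the children of $v$.
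- In the *tree model*, the children of $v$ form an independent unit rate Poisson process on $B_\rho(v)$, and $\Gamma$ is replaced by the genealogical tree.

The *weight* of an edge is the volume of a ball with its length as radius. In the tree model the weights below each vertex form a unit rate Poisson process on $[0,m]$. The directions of the edges are i.i.d. uniform and independent of the weighted tree.

Call an outcome *separated* if every opened point has between $k$ and $2m-1$ children, every child is at distance at least $0.99\rho$ from its parent, and all other pairs of found points are more than $\rho$ apart. In a separated outcome, $\Gamma$ induces the genealogical tree on the found points.

**Lemma 4.** *There is $c\in(0,1)$ such that the following holds for large $m$. An exploration that opens at most $e^{cm}$ points is separated with probability at least $1-e^{-cm}$ in either model. On separated outcomes, the likelihood ratio of the Poisson model to the tree model lies in $[1,1+e^{-cm}]$.*

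**Proof.** Two balls of radius $\rho$ with centers at least $0.99\rho$ apart intersect in volume at most $m(0.87)^m$. On a separated outcome, opening $v$ multiplies the likelihood ratio by $e^w$, where $w$ is the volume of the part of $B_\rho(v)$ already revealed. After $q$ openings the ratio is therefore between $1$ and $\exp(q^2m(0.87)^m)$.

In the tree model, consider an opening before which the outcome is separated. The number of children falls outside $[k,2m-1]$ with exponentially small probability. The expected number of violated distance conditions is at most $m(0.99)^m+Cqm^2(0.87)^m$. Summing over the openings proves the first assertion for the tree model. It follows for the Poisson model because the ratio is at least one. □

### 3.6. Proof of Theorem 2

*The reach.* An edge of weight $u$ in $G_k(\mathcal H)$ requires one of two balls of volume $u$ to hold fewer than $k$ other points. By the Mecke formula and Hölder's inequality, the expected number of self-avoiding paths of length $i$ from the origin is at most $\big(\int_0^\infty(2F(u))^{1/i}du\big)^i$. Thus $\mu_{\bar r_{j,k}}(l)\le C$ in every dimension, and Proposition 1 applies.

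*The spanning tree.* For a uniform sample in a ball of $\mathbb R^l$, join two points if their distance is below the radius of a ball of mass $v/n$. The degrees $Z_i$ in this graph are asymptotically Poisson with mean $v$. The number of MST edges outside this graph is less than its number of components, which is at most $\sum_i(1+Z_i)^{-1}$. Degrees in the MST are at most $\tau_l$. Hence
$$\mu_M(l)\le2(v^2+v)+4\tau_l/v\le8\tau_l^{2/3}\qquad\text{for }v=\tau_l^{1/3}.$$
Now apply Lemma 2 and Proposition 1.

*The graph $G_1$.* Take $k=1$ in the tree model. Along a path of $G^\circ$, each edge is the shortest at one of its ends, and distinct edges use distinct ends. The weights therefore first decrease and then increase. An edge of weight $u$ is the shortest at a specified end with probability at most $e^{-u}$. Summing over the ends and the orderings, the expected number of paths of length $i$ from the root is at most $4^i/i!$. So the component of the root has expected size at most $e^4$.

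Lemma 4 also holds in $\mathbb R^{m+1}$ with balls of volume $m$, and the weighted tree is then the same. Explore the component of the origin up to size $s=e^{cm/2}$. By Markov's inequality and Lemma 4, the laws of its isomorphism type, with arrows, in the two dimensions have common mass at least $1-e^{-c'm}$ on types of size at most $s$.

There are $e^{-m}$ arrows of $G_1$ outside $\Gamma$ per point, so the components of size at most $s$ that they touch contain a fraction at most $2se^{-m}$ of the points. If $p_T(l)$ is the limiting number per point of components of $G_1$ of type $T$, we conclude that
$$\sum_{|T|\le s}|T|\,p_T\ge1-\delta,\qquad p_T:=\min\{p_T(m),p_T(m+1)\},\qquad\delta:=e^{-c''m}.$$

Let $n'=\lceil n/(1-3\delta)\rceil$. By (1), with probability tending to one, a uniform sample of size $n'$ in either dimension has at least $\lfloor(1-\delta)p_Tn'\rfloor$ components of each type $T$ with $|T|\le s$. From this fixed stock we can choose components with exactly $n$ vertices in total, since types of sizes two and three have $p_T>0$. Call their union $F_n$.

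Deleting whole components of $G_1$ does not change the nearest neighbor of any remaining point. A union bound over $n$-subsets therefore gives, in both dimensions,
$$P\big(G_1(\mathcal X_n)\cong F_n\big)\ge\frac12\binom{n'}n^{-1}.$$
Given this event, the labeled graph is a uniform copy of $F_n$ in both dimensions. Any procedure thus errs in one of them with at least half this probability. Hence $I_m(G_1)\le C\delta\log(1/\delta)$. □

### 3.7. The entropy of the walk

**Proposition 3.** *Let $k\ge2$. There is $C_0$ such that, for every $A\ge20$, all $m\ge m_0(A,k)$ and $m^{20}\le t\le m^A$,*
$$\Big|\mu_{H_t}(m)-\frac m2\log t\Big|\le C_0\log m .$$

In this subsection, constants do not depend on $A$. Only the meaning of "large $m$" does. We begin with estimates for isotropic sums.

**Lemma 5.** *Let $\zeta$ be a sum of $g$ independent vectors in $\mathbb R^m$ with uniform directions and nonrandom lengths in $[0.99\rho,\rho]$. Put $\sigma^2=\mathbb E|\zeta|^2$. For large $m$:*

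(a) *$P(|\zeta-y|\le R)\le\big(CR^2/(g\rho^2)\big)^{m/2}$ for all $y$ and $R\ge\rho$;*

(b) *$P(|\zeta-y|\le\rho)\le Cm^2g^{-1/2}(\rho/|y|)^{m-1}$ for $|y|>\rho$;*

(c) *$\mathbb E\log_+(|\zeta|/\rho)\ge\log(\sigma/\rho)-2/m$ for $g\ge m^{20}$.*

**Proof.** The characteristic function of a uniform unit vector at radius $x$ is $\prod_i(1-x^2/j_i^2)$. Here the $j_i$ are the positive zeros of the Bessel function $J_{m/2-1}$, which satisfy $j_i>m/2-1$ and $\sum j_i^{-2}=1/(2m)$ [21]. For $x\le m/4$ the product therefore lies in $[0,e^{-x^2/(2m)}]$. Esseen's inequality, in the form given in [17], states that
$$\sup_yP(|Y-y|\le\sqrt m)\le C^m\int_{|\theta|\le\sqrt m}\big|\mathbb Ee^{2\pi i\langle\theta,Y\rangle}\big|\,d\theta .$$
For $Y=\sqrt m\,\zeta/(8\pi R)$ the integrand is at most $\exp(-cg\rho^2|\theta|^2/R^2)$. This gives (a).

Bentkus [4] proved that a sum of independent centered vectors $Y_i$ with total covariance the identity differs from the standard Gaussian law by at most $Cm^{1/4}\sum\mathbb E|Y_i|^3$ on convex sets. So if $Z$ is centered Gaussian with the covariance of $\zeta$, the distribution functions of $|\zeta|$ and $|Z|$ differ by at most $Cm^2g^{-1/2}$.

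The density of $|Z|$ is at most $C\sqrt m/\sigma$. Hence $|\zeta|$ is within $\rho$ of $|y|$ with probability at most $Cm^2g^{-1/2}$. The direction of $\zeta$ is uniform and independent of $|\zeta|$, and $B_\rho(y)$ subtends a cap of measure at most $(\rho/|y|)^{m-1}$. This gives (b).

For (c), compare the expectations of $\min\{\log g,\log_+(|\cdot|/\rho)\}$ at $\zeta$ and at $Z$, and use $\mathbb E\log(|Z|/\sigma)\ge-1/m$. □

**Proof of Proposition 3.** The graph $G_k$ has at most $e^{-m/2}$ edges per point outside $\Gamma$. By Lemma 1, applied to large uniform samples, replacing $G_k$ by $G^\circ$ changes the limit by at most $4t^2e^{-m/2}$.

Let $W=(W_0,\dots,W_t)$ be the walk on $G^\circ$ from the origin, and put $p(y)=P(W_t=y\mid\mathcal H)$. It suffices to estimate
$$h^\circ:=\mathbb E\min\{t,\log(1/p(W_t))\},$$
where a killed walk contributes zero.

*Step 1: typical walks.* Explore along the walk, opening at stage $s$ the unopened points of $N_1(W_s)$. This reveals $N_2(W_s)$ and the law of the next step. As long as the outcome is separated, the walk survives and descends the genealogical tree. In the tree model, call the weighted tree together with the walk the *skeleton*. The directions of the edges are independent of it.

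Call $W$ *typical* if

1. its exploration is separated;
2. any $m$ consecutive points of $W$ include one of degree at least three in $G^\circ$;
3. $|W_t|\le m\rho\sqrt t$, and $|W_t-W_s|\ge\rho\sqrt{t-s}/m$ for all $s\le t-m^2$.

Let $E$ be the event that $\Gamma$ induces a tree on $N_5(W)$. We claim that
$$P(W\text{ is typical and }E\text{ holds})\ge1-e^{-cm}.\tag{3}$$
Property 1 and $E$ follow from Lemma 4, on continuing the exploration until $N_4(W)$ is opened and stopping if separation fails. The other properties can then be checked in the tree model. Given the skeleton, property 3 follows from the bounded differences inequality and Lemma 5(a).

Property 2 follows from property 1 if $k\ge3$. For $k=2$, suppose it fails for $W_s,\dots,W_{s+m-1}$. Then one of the at most $4m^2$ unopened grandchildren of $W_s$ starts a descending path of $m-3$ edges, at each interior vertex of which the two path edges are the two shortest. The expected number of such paths from a given grandchild is
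$$\int_{[0,m]^{m-3}}\prod_{i=1}^{m-4}e^{-\max(u_i,u_{i+1})}\,du\le m\,2^{-(m-4)/2},$$
because the kernel $e^{-\max(u,v)}$ has Hilbert–Schmidt norm at most $2^{-1/2}$. This proves (3).

*Step 2: the upper bound.* Define a probability on $\mathcal H$ by $\pi(y)=Z^{-1}\exp(-m|y|^2/(2t\rho^2))$. Then $Z\ge1$, and Stirling's formula gives
$$\mathbb EZ=1+\int_{\mathbb R^m} e^{-m|y|^2/(2t\rho^2)}dy\le Cm^{3/2}(t/e)^{m/2}.$$
We have $\log(1/p)\le\log(1/\pi)+\pi/p$ and $\mathbb E[\pi(W_t)/p(W_t)]\le1$. Lemma 4 gives $\mathbb E[|W_t|^2;W\text{ typical}]\le(1+e^{-cm})t\rho^2$. Therefore
$$h^\circ\le te^{-cm}+1+\log\mathbb EZ+\frac m2(1+e^{-cm})\le\frac m2\log t+C\log m .$$

*Step 3: a second walk.* For the lower bound we run two walks in the same environment, a standard device (see [5]). Let $W'$ be a copy of $W$, independent of it given $\mathcal H$, with its own exploration. Let $\mathcal F$ be generated by $W$ and its exploration through stage $t$. Let $\mathcal F_s$ include in addition $W'$ and its exploration through stage $s$.

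In Steps 3–5 we condition on $\mathcal F$ and assume that $W$ is typical. Put $V=N_2(W)$, so that $|V|\le Cm^2t$.

Call $s$ a *contact time* if some point of $N_2(W'_s)$ is within distance $\rho$ of $V$. This event belongs to $\mathcal F_s$ and implies $W'_s\in N_5(W)$. Say that $W'$ is *good* up to a given time if, up to that time, its exploration is separated and
$$s,s+1,\dots,s+10\text{ are contact times}\ \Longrightarrow\ W'_{s+5}\in W.\tag{4}$$
Goodness is adapted to $(\mathcal F_s)$. On $E$, condition (4) is automatic. Indeed, if $W'_{s+5}\notin W$, then in one direction of time the walk moves strictly away from $W$ in the tree $N_5(W)$, and leaves it within five steps.

Call a maximal interval of contact times a *run*. By (4), a good walk in a run of length at least $b+10$ follows $W$ for $b$ consecutive vertices, starting five steps into the run. By property 2 this has conditional probability at most $2^{-\lfloor(b-2)/m\rfloor}$. Let $R$ be the remaining length of a run, set to zero if goodness fails before it ends. Conditionally on the past,
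$$\|R\|_{m/2}\le Cm^2.\tag{5}$$

Next suppose that $s$ is not a contact time and that $W'$ is good up to $s$. Let $s+Q$ be the next contact time. Set $Q=0$ if there is none, or if goodness has failed by then.

Every point opened at stages $s+1,\dots,s+Q$ is more than $\rho$ from $V$. The contact must be made by one of the at most $4m^2$ points newly found at stage $s+Q$. At any one stage, the expected number of new points within $\rho$ of $V$ is at most $2m^2|V|(0.87)^m$. Hence
$$P(Q>0\mid\mathcal F_s)\le(0.9)^m.\tag{6}$$

On $\{Q=g\}$, the center of each ball opened in these $g$ stages is at least $0.99\rho$ from all centers opened earlier by either walk. As in Lemma 4, the conditional law of these stages on this event is therefore at most twice their law in the tree model. In that model, given the skeleton, a point found at stage $s+g$ has position $a+\zeta$. Here $a\in N_2(W'_s)$, and $\zeta$ is a sum of $g$ vectors as in Lemma 5. So for every $\mathcal F$-measurable $V'\subset V$,
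$$P(Q=g,\text{ contact is made with }V'\mid\mathcal F_s)\le8m^2|V'|\sup P(|a+\zeta-z|\le\rho).\tag{7}$$
The supremum is over $a\in N_2(W'_s)$, $z\in V'$ and the admissible lengths.

Take $V'=V$ and use Lemma 5(a). Since $t$ is polynomial in $m$,
$$\mathbb E[Q^{m/2}\mid\mathcal F_s]\le8m^2t|V|\,C^{m/2}\le(2C)^{m/2}.\tag{8}$$

*Step 4: late contacts.* Let $s$ be a contact time and $s<s'\le t$. Stop the walk at $s'$. Let $R_1,Q_1,R_2,Q_2,\dots$ be the lengths of the successive runs and gaps from time $s$, with the conventions above and with zero for those that do not occur.

By (6), a good walk begins its $i$th run with probability at most $(0.9)^{m(i-1)}$. So (5), (8) and Minkowski's inequality give
$$\Big\|\sum_i(R_i+Q_i)\Big\|_{m/2}\le Cm^2\sum_{i\ge1}(0.81)^{i-1}.$$
If $W'$ is good up to $s'$ and $s'$ is a contact time, the sum on the left is at least $s'-s$. Therefore
$$P(W'\text{ good up to }s',\ s'\text{ a contact time}\mid\mathcal F_s)\le\Big(\frac{Cm^2}{s'-s}\Big)^{m/2}.\tag{9}$$

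*Step 5: equal endpoints.* Put
$$Y:=\tfrac12\log t+(m-1)\log(|W_t|/\rho).$$
By property 3, $0\le Y\le m\log t$ and $e^{-Y}\ge(m^2t)^{-m/2}$. We claim that
$$P(W'\text{ good up to }t,\ W'_t=W_t\mid\mathcal F)\le m^{40}e^{-Y}.\tag{10}$$

On this event both $0$ and $t$ are contact times. Put $q=m^7$. By two applications of (9), the outcomes with a contact time in $[q,t-q]$ contribute at most
$$\sum_{s=q}^{t-q}\Big(\frac{Cm^4}{s(t-s)}\Big)^{m/2}\le t\Big(\frac{2C}{m^3t}\Big)^{m/2}\le e^{-Y}.$$

In the remaining outcomes a single gap starts at a time $s\le q$ and ends at a time $s+g>t-q$. There are at most $q^2$ such pairs $(s,g)$, and $g\ge t/2$. The point $z\in V$ with which contact is made lies within $(q+3)\rho$ of $W_t$. By property 3 it belongs to $N_2(W_i)$ for some $i\ge t-4m^2q^2$. So the set $V'$ of such points has at most $Cm^{18}$ elements.

In (7) we have $|a|\le(q+2)\rho$, while $|W_t|\ge m^9\rho$. Thus $|z-a|\ge(1-3m^{-2})|W_t|$. By (7) and Lemma 5(b), these outcomes contribute at most
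$$Cq^2\cdot m^2\cdot m^{18}\cdot m^2\,t^{-1/2}(\rho/|W_t|)^{m-1}=Cm^{36}e^{-Y}.$$
This proves (10).

*Step 6: the lower bound.* Let $p_0(y)$ be the probability, given $\mathcal H$, that the walk has a separated exploration and ends at $y$. Then
$$P\big(p(W_t)>2p_0(W_t)\big)\le2\,\mathbb E\sum_y(p(y)-p_0(y))\le2e^{-cm}.$$
On $E$ a separated second walk is good. So (10) gives $\mathbb E[p_0(W_t)\mathbf 1_E\mid\mathcal F]\le m^{40}e^{-Y}$ for typical $W$. By Markov's inequality and (3), outside an event of probability $2m^{-2}$ the walk is typical and $p(W_t)\le m^{43}e^{-Y}$. It follows that
$$h^\circ\ge\mathbb E[Y;W\text{ typical}]-43\log m-2m^{-1}\log t.\tag{11}$$

By Lemma 4 we may bound this expectation from below in the tree model. Let $u_1,\dots,u_t$ be the weights of the steps, and $\sigma^2$ the sum of their squared lengths. Let $E'$ be the event that the explored skeleton meets the conditions on numbers of children and on edge lengths in the definition of separation.

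On $E'$, the edge of weight $u_i$ is found at a fixed stage, at which at most $2m+1$ points are opened. Hence $P(u_i\le x,\ E')\le3mx$, and so $\mathbb E[\log(m/u_i);E']\le C\log m$. By concavity of the logarithm,
$$\log(\sigma/\rho)\ge\frac12\log t-\frac1{mt}\sum_i\log(m/u_i).$$
Apply Lemma 5(c) given the skeleton, and then discard the atypical outcomes, whose probability is exponentially small. This gives $\mathbb E[Y;W\text{ typical}]\ge\frac m2\log t-C\log m$. With (11), the proof is complete. □

### 3.8. Proof of Theorem 3

Fix an integer $A>\max\{20,4C_0\}$ and let $t=m^A$. For large $m$ and $l\in[m,2m]$ we have $l^{20}\le t\le l^A$. Apply Proposition 2 in dimension $l$, with
$$\mathcal A_n=\{|H_t(G_k)-\mu_{H_t}(l)|\le1\},\qquad\delta=h=c/(lt)^2.$$
By (1), $\nu^n(\mathcal A_n)\to1$. So with probability at least $1-\exp(-n/m^C)$, the graph $G_k(\mathcal X_n)$ differs in at most $n/t^2$ edges from the graph of an element of $\mathcal A_n$.

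On this event, Lemma 1 and Proposition 3 show that every $G$ as in the theorem satisfies
$$\Big|H_t(G)-\frac l2\log t\Big|\le C_0\log(2m)+9<\frac14\log t .$$
This proves (2), and with it $I_m(G_k)\ge m^{-C}$.

For the upper bound, let $k+1$ divide $n$, and sample uniformly from the unit ball of $\mathbb R^l$, where $l\in\{m,m+1\}$. As in Proposition 1, choose $n/(k+1)$ balls of radius $r=n^{-1/l}/20$ with centers at least $10r$ apart. Each of them receives exactly $k+1$ points with probability
$$\frac{n!}{((k+1)!)^{n/(k+1)}}\Big(\frac{20^{-l}}n\Big)^n\ge\big(e(k+1)20^l\big)^{-n}.$$
Given this event, in either dimension, $G_k$ is a uniformly labeled union of complete graphs on $k+1$ vertices. Every procedure therefore errs in one of the two dimensions with probability at least $\frac12e^{-Cmn}$. Hence $I_m(G_k)\le Cm$. □
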